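\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Wo}{\mathbf W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\K}{\mathcal K}
\newcommand{\Co}{\mathcal C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ms}{m_\star}
\newcommand{\xs}{x_\star}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
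\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mat}{mat}
\allowdisplaybreaks

\title{A sharp phase transition for compressed sensing\\
from multichannel indirect data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many inverse problems the data consist of several channels, such as time
samples, and compressed sensing (CS) applies the same measurement matrix to
all of them. The sharp theory of convex recovery rests on Gordon's comparison
inequality and on conic integral geometry, which do not cover a shared matrix.
We consider a linear forward operator with values in $\R^{n\times k}$, a
general convex regularizer, a fixed signal, and a Gaussian $m\times n$ matrix
shared by the $k$ channels. We define a threshold $\ms$ by a variational
formula. We prove that, with high probability, the stability estimate behind
linear convergence rates holds above a window around $\ms$ and fails below it.
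The window is $o(\ms)$ whenever $k^2\log n=o(\ms)$, regardless of the
conditioning of the forward operator. An example shows that this range of
validity of the formula is optimal up to the logarithm. The main tool is a
comparison inequality of Gordon type for convex functions of matrices, which
holds for $k$ up to a fixed fraction of $m$.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a structured signal from few linear
measurements by convex minimization \cite{CRT,Don}. For a matrix with
independent Gaussian entries, the required number of measurements is known
precisely. Recovery switches from failure to success when this number passes
the statistical dimension of the descent cone of the regularizer
\cite{DT,Sto,CRPW,ALMT}. The result holds for all convex regularizers and is
the standard way of comparing them.

For CS from indirect data, Ebner and Haltmeier \cite{EH} derived linear
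convergence rates from a source condition and a restricted injectivity
condition, building on \cite{GSH}. Their analysis is deterministic and does
not say how many measurements make these conditions true. We answer this
question in a setting typical of indirect data, where only one of the data
variables can be compressed.

\subsection{Problem formulation}

Let $\X$ be a Hilbert space and let $\Wo\colon\X\to\R^{n\times k}$ be a linear
forward operator. The rows of $\Wo x$ correspond to $n$ detectors and the
columns to $k$ channels, such as time samples or frequencies. The measurement
device forms $m$ linear combinations of the detectors and uses them for every
channel, as in CS photoacoustic tomography \cite{SKBBH}. The task is to recover
$\xs\in\X$ from
\begin{equation}\label{eq:problem}
 y^\delta=\Ao\Wo\xs+z^\delta\in\R^{m\times k},\qquad
 \norm{z^\delta}\le\delta ,
\end{equation}
where $\Ao\in\R^{m\times n}$ has independent standard Gaussian entries. We use
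variational regularization with a convex functional $\Q$,
\begin{equation}\label{eq:tik}
 x_\alpha^\delta\in\operatorname*{argmin}_x\;
 \tfrac12\norm{\Ao\Wo x-y^\delta}^2+\alpha\Q(x).
\end{equation}
The choice $\Q=\mathcal R+\norm{\Wo(\cdot)}_1$ is the strict $\ell^1$
co-regularization of \cite{EH}. Linear convergence rates follow from the
stability estimate
\begin{equation}\label{eq:stab}
 \exists c>0\ \forall x\in\X\colon\quad
 \norm{\Wo x-\Wo\xs}\le c\bigl(\norm{\Ao\Wo(x-\xs)}+(\Q(x)-\Q(\xs))_+\bigr).
\end{equation}
For co-regularization with differentiable $\mathcal R$ and surjective $\Wo$,
this estimate is equivalent to the conditions used in \cite{EH}, see
Remark~\ref{rem:EH}. We ask for which $m$ it holds.

The $mk$ measurements in \eqref{eq:problem} are dependent, so the classical
theory does not apply to them jointly. It does not apply channel by channel
either, because $\Wo$ and $\Q$ couple the channels.

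\subsection{Proposed threshold}

The operator, the regularizer and the signal enter through the closed convex
cone
\begin{equation}\label{eq:cone}
 \K\coloneqq\overline{\{t\,\Wo(x-\xs)\mid t\ge0,\ \Q(x)\le\Q(\xs)\}}
 \subseteq\R^{n\times k}.
\end{equation}
Let $\K^\circ$ be its polar cone. For a positive semidefinite
$B\in\R^{k\times k}$, put $\norm H_B^2\coloneqq\tr(HBH^\top)$ and let $\dist_B$
be the associated distance. With a standard Gaussian
$\Gamma\in\R^{n\times k}$, we define
\begin{equation}\label{eq:threshold}
 \ms=\ms(\K)\coloneqq\inf_{\Sigma\succ0}\ \sup_{B\succ0}\
 \frac{\E\dist_B^2(\Gamma\Sigma^{1/2},\K^\circ)}{\tr(B\Sigma)}\in[0,n],
\end{equation}
where $\Sigma$ and $B$ are $k\times k$ matrices. For $k=1$ this is the
statistical dimension of $\K$. In general it differs from the statistical
dimension divided by $k$. If $\K$ consists of all matrices supported in the
first column, for example, these two numbers are $n$ and $n/k$.

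\subsection{Main results}

Suppose that $\xs$ is not a minimizer of $\Q$ and satisfies a source condition
for the uncompressed data (Assumption~\ref{ass:main}). For $p\in(0,1)$ put
\begin{equation}\label{eq:L}
 L\coloneqq\bigl(k^2\log(2n)+\log(1/p)\bigr)^{1/2}.
\end{equation}
Theorems~\ref{thm:rates} and \ref{thm:converse} show that, with an absolute
constant $C$ and with probability at least $1-p$,
\begin{align*}
 \text{\eqref{eq:stab} holds}&\quad\text{if }\
 m\ge\ms+C\bigl(L\sqrt{\ms}+L^2\bigr),\\
 \text{\eqref{eq:stab} fails}&\quad\text{if }\
 m\le\ms-C\min\bigl\{L\sqrt n,\,(L\ms)^{2/3}\bigr\}.
\end{align*}
In the first case $\Wo x_\alpha^\delta$ converges linearly in norm and
$x_\alpha^\delta$ converges linearly in the Bregman distance. In the second
case, if $\X$ is finite dimensional and $\Q$ is polyhedral, even noise-free
recovery of $\Wo\xs$ fails.

Thus the transition takes place at $(1+o(1))\ms$ whenever $k^2\log n=o(\ms)$.
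Proposition~\ref{prop:range} shows that this conclusion can be false for
$k^2\asymp n$. Our tools also give sharp results for many more channels in
particular cases. Proposition~\ref{prop:joint} treats jointly sparse signals
whose row directions form a tight frame, with $k$ almost of order $n$.

For $k=1$ we recover the phase transition of \cite{ALMT}, with an additional
factor $\sqrt{\log n}$ in its width. The usual route to such results is
Gordon's inequality \cite{Gor} or its convex min-max form \cite{TOH}. Both
compare the process $\inner{y}{\Ao h}$, indexed by vectors $y,h$, with a
simpler one. The required covariance inequalities fail when $y$ and $h$ are
matrices. An extension to several independent Gaussian matrices is given in
\cite{ABGVH}. Theorem~\ref{thm:comparison} is a substitute for a shared matrix,
and its proof uses convexity in place of a comparison of covariances. The use
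of independent batches of measurements is borrowed from the golfing scheme
\cite{Gross}. Prescribed projections of a Gaussian matrix are also constructed
incrementally in \cite{MZ}, asymptotically and for fixed $k$.

Earlier work on shared matrices includes sufficient conditions based on the
restricted isometry property \cite{EYRW}, and precise transitions for problems
in which the channels decouple \cite{MD}. Approximate message passing gives
asymptotic formulas for fixed $k$ under structural assumptions on the
regularizer and the signal, see for example \cite{LSGPKZ,DD}. The fixed point
equations in Section~\ref{sec:aux2} are modelled on its state evolution.
Sufficient conditions for random subsampling of indirect data are given in
\cite{AFST}. We are not aware of an earlier result that locates the transition
for general cones and a shared matrix.

\section{Linear convergence rates}\label{sec:rates}

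We make the following assumptions throughout.

\begin{ass}\label{ass:main}\mbox{}
\begin{enumerate}[label=(A.\arabic*),leftmargin=1.3cm]
\item $\Wo\colon\X\to\R^{n\times k}$ is a bounded linear operator.
\item $\Q\colon\X\to[0,\infty]$ is convex and lower semicontinuous.
\item\label{a3} $\inf\Q<\Q(\xs)<\infty$.
\item\label{a4} $\Wo^*U_\star\in\partial\Q(\xs)$ for some
 $U_\star\in\R^{n\times k}$.
\end{enumerate}
\end{ass}

We write $\norm\cdot$, $\norm\cdot_\op$ and $\norm\cdot_*$ for the Frobenius,
operator and nuclear norm, and $\dist_\op$ for the distance in operator norm.
The letter $C$ denotes absolute constants, whose value may change. We use two
standard facts \cite{DS}. A $1$-Lipschitz function $F$ of a standard Gaussian
vector satisfies $\operatorname{Var}F\le1$ and
$\Prob(F>\E F+u)\le e^{-u^2/2}$. For $j\le N$, the singular values of a
standard Gaussian $N\times j$ matrix lie within $\sqrt j+u$ of $\sqrt N$ with
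probability at least $1-2e^{-u^2/2}$.

\subsection{Auxiliary estimates}

We first reduce \eqref{eq:stab} to a geometric condition. This step is
deterministic and uses standard arguments.

\begin{cond}\label{cond:main}
There is no $H\in\K\setminus\{0\}$ with $\Ao H=0$.
\end{cond}

A convex cone is the whole space if and only if its polar is trivial. Hence
Condition~\ref{cond:main} is equivalent to
\begin{equation}\label{eq:polar}
 \K^\circ+\Ao^\top\R^{m\times k}=\R^{n\times k}.
\end{equation}

\begin{lemma}[Stability and rates]\label{lem:det}
Condition~\ref{cond:main} is equivalent to \eqref{eq:stab}. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If it holds, then $\xi\coloneqq\Wo^*\Ao^\top v\in\partial\Q(\xs)$ for
some $v\in\R^{m\times k}$. For $\alpha\asymp\delta$, all minimizers in
\eqref{eq:tik} satisfy
\begin{equation}\label{eq:rates}
 \norm{\Wo x_\alpha^\delta-\Wo\xs}=\mathcal O(\delta),\qquad
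 \Q(x_\alpha^\delta)-\Q(\xs)-\inner{\xi}{x_\alpha^\delta-\xs}
 =\mathcal O(\delta).
\end{equation}
\item If it fails, $\dim\X<\infty$ and $\Q$ is polyhedral, then some $x$
satisfies $\Ao\Wo x=\Ao\Wo\xs$, $\Q(x)\le\Q(\xs)$ and $\Wo x\ne\Wo\xs$.
\end{enumerate}
\end{lemma}

\begin{proof}
By compactness, Condition~\ref{cond:main} means that
$\norm H\le c\norm{\Ao H}$ on $\K$ for some $c$. This follows from
\eqref{eq:stab}, and it gives \eqref{eq:stab} when $\Q(x)\le\Q(\xs)$. Suppose
now that $a\coloneqq\Q(x)-\Q(\xs)\in(0,\infty)$. By \ref{a3} we can fix $x_0$
with $b\coloneqq\Q(\xs)-\Q(x_0)>0$. Convexity gives
$\Wo(x-\xs)+(a/b)\Wo(x_0-\xs)\in\K$, and \eqref{eq:stab} follows from the
triangle inequality.

(a) By \ref{a4} and \eqref{eq:stab}, the element $\xs$ minimizes
$\Q+c\norm{U_\star}\norm{\Ao\Wo(\cdot-\xs)}$. The sum rule for
subdifferentials yields $v$. Under this source condition, the residual
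$\norm{\Ao\Wo x_\alpha^\delta-y^\delta}$ is at most $\delta+2\alpha\norm v$ and
the Bregman distance in \eqref{eq:rates} is at most
$(\delta+\alpha\norm v)^2/(2\alpha)$, see \cite[Lemma 3.5]{GSH}. Minimality also
gives $\Q(x_\alpha^\delta)-\Q(\xs)\le\delta^2/(2\alpha)$. Now apply
\eqref{eq:stab}.

(b) In this case the cone in \eqref{eq:cone} is polyhedral, so the closure can
be omitted.
\end{proof}

\begin{remark}[Co-regularization]\label{rem:EH}
Let $\Q=\mathcal R+\norm{\Wo(\cdot)}_1$, where $\mathcal R$ is convex and
differentiable, $\Wo$ is surjective, and $\norm\cdot_1$ refers to an
orthonormal basis of $\R^{n\times k}$. By \ref{a4},
$\nabla\mathcal R(\xs)=\Wo^*U$ for some $U$. The cone $\K^\circ$ is generated
by $U+\partial\norm\cdot_1(\Wo\xs)$. Condition~2 of \cite{EH} asks for
$\eta=\Ao^\top v-U\in\partial\norm\cdot_1(\Wo\xs)$ such that $\Ao$ is injective
on the matrices supported in $\{\lambda\mid|\eta_\lambda|=1\}$.

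Given such an $\eta$, every $H\in\K$ with $\Ao H=0$ is supported in this set,
so Condition~\ref{cond:main} holds. Conversely, \eqref{eq:polar} implies that
some $\Ao^\top v$ lies in the relative interior of $\K^\circ$. After scaling,
this gives an $\eta$ with $|\eta_\lambda|<1$ off the support of $\Wo\xs$.
Injectivity follows because $H$ or $-H$ lies in $\K$ whenever $H$ vanishes off
that support. The two conditions are therefore equivalent.
\end{remark}

The next lemma shows that a batch of measurements can produce a prescribed
drift, at the price of one Gaussian matrix of noise.

\begin{lemma}[One batch]\label{lem:batch}
Let $b>k$, let $G\in\R^{b\times n}$ and $\Gamma\in\R^{n\times k}$ be standard
Gaussian, and let $H\in\R^{n\times k}$ be fixed with
$\norm H_\op\le\sqrt{b-k}$. Every convex Lipschitz function
$f\colon\R^{n\times k}\to\R$ satisfies
\[
 \E\min_{\norm Y_\op\le1}f(G^\top Y)\le\E f(\Gamma+H).
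\]
\end{lemma}

\begin{proof}
Let $\chi_\nu$ denote the length of a standard Gaussian vector in $\R^\nu$, and
put $D\coloneqq\operatorname{diag}(\E\chi_b,\dots,\E\chi_{b-k+1})$. Since
$\E\chi_\nu\ge\sqrt{\nu-1}$, the matrix $HD^{-1}$ is a contraction. It is
therefore the upper block of a matrix $U\in\R^{(n+k)\times k}$ with orthonormal
columns.

Append $k$ independent Gaussian columns to $G$ to obtain $\hat G$. Let
$\hat GU=YR$ be the QR decomposition, so that $Y^\top Y=I$. By the Bartlett
decomposition, the upper triangular matrix $R$ has independent entries. Those
above the diagonal are standard Gaussian, and $R_{ii}$ has the law of
$\chi_{b-i+1}$. We have
\begin{equation}\label{eq:split}
 \hat G^\top Y=UD+U(R^\top-D)+(I-UU^\top)\hat G^\top Y .
\end{equation}
The matrix $\hat G(I-UU^\top)$ is independent of $\hat GU$. So the last term is
independent of $R$ and has the law of $(I-UU^\top)\hat\Gamma$, with
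$\hat\Gamma$ standard Gaussian.

We claim that every entry $\zeta$ of $R^\top-D$ satisfies
$\E\psi(\zeta)\le\E\psi(g)$, where $g$ is standard Gaussian and $\psi$ is
convex and Lipschitz. Indeed, $\zeta$ has the law of $\varphi(g)$ for a
nondecreasing $1$-Lipschitz function $\varphi$. On the diagonal this follows
from Gaussian isoperimetry, and elsewhere it is obvious. The functions
$\psi'(\varphi(g))$ and $g-\varphi(g)$ are nondecreasing in $g$, and the latter
is centered. Thus
\[
 \E\psi(g)-\E\psi(\varphi(g))\ge\E\,\psi'(\varphi(g))\,(g-\varphi(g))\ge0 .
\]

We may therefore replace the entries of $R^\top-D$, one at a time, by
independent standard Gaussians without decreasing the expectation of a convex
Lipschitz function. After these replacements, \eqref{eq:split} has the law of
$UD+\hat\Gamma$. Taking the first $n$ rows proves the lemma.
\end{proof}

\subsection{A comparison inequality for matrices}

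In Lemma~\ref{lem:batch} the drift is fixed in advance. The following theorem
allows it to depend on the noise.

\begin{theorem}[Comparison inequality]\label{thm:comparison}
Let $r\ge\sqrt k$, let $\ell\ge1$ be an integer, and assume that
$\sqrt m\ge r+(10+2\ell)\sqrt k$. Put $\eta\coloneqq2^{1-2^\ell}k/r$. Let
$\Ao\in\R^{m\times n}$ and $\Gamma\in\R^{n\times k}$ be standard Gaussian.
Every convex Lipschitz function $f\colon\R^{n\times k}\to\R$ satisfies
\begin{equation}\label{eq:comparison}
 \E\min_{\norm Y_\op\le1,\ \norm E_\op\le\eta}f(\Ao^\top Y+E)
 \ \le\ \E\min_{\norm E_\op\le r}f(\Gamma+E).
\end{equation}
\end{theorem}

\begin{proof}
We exchange Gaussian noise for batches of measurements and shrink the
admissible radius of $E$ at each exchange.

\emph{Step 1: Radii and batches.} Let $M\coloneqq\lceil r/\sqrt k\rceil$ and
$J\coloneqq M-1+\ell$. Define
\[
 d_j\coloneqq r(1-j/M)^2\quad(0\le j<M),\qquad
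 d_{M-1+i}\coloneqq2^{1-2^i}r/M^2\quad(1\le i\le\ell).
\]
These numbers decrease from $d_0=r$ to $d_J\le\eta$. For $1\le j\le J$ put
\[
 \beta_j\coloneqq\frac{d_{j-1}(d_{j-1}-d_j)}{d_j}
 =(d_{j-1}-d_j)+\frac{(d_{j-1}-d_j)^2}{d_j}.
\]
For $j<M$ the last fraction is at most $9r/M^2$. For $j\ge M$ we have
$\beta_j\le d_{j-1}^2/d_j=2r/M^2\le2\sqrt k$. Hence
$\beta\coloneqq\sum_j\beta_j\le r+(9+2\ell)\sqrt k$.

Set $\tau_j\coloneqq(\beta_j/\beta)^{1/2}$ and
$b_j\coloneqq k+\lceil\beta_j\beta\rceil$. Then $\sum_j\tau_j^2=1$ and
$\tau_j\sqrt{b_j-k}\ge\beta_j$. Moreover,
\[
 \sum_jb_j\le\beta^2+J(k+1)\le\beta^2+2r\sqrt k+2\ell k\le m .
\]
So $\Ao$ contains disjoint blocks of rows $G_j\in\R^{b_j\times n}$.

\emph{Step 2: One exchange.} For $0\le j\le J$ define the convex Lipschitz
function
\[
 f_j(X)\coloneqq\min\Bigl\{f\Bigl(X+\sum_{i\le j}G_i^\top Y_i+E\Bigr)\Bigm|
 \norm{Y_i}_\op\le\tau_i,\ \norm E_\op\le d_j\Bigr\}.
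\]
We claim that, for $j\ge1$ and fixed $X,G_1,\dots,G_{j-1}$,
\begin{equation}\label{eq:exchange}
 \E_{G_j}f_j(X)\le\E_\Gamma f_{j-1}(X+\tau_j\Gamma).
\end{equation}
Let $(Y_i^0,E^0)$ attain the minimum in $f_{j-1}(X)$, and put
$\theta\coloneqq1-d_j/d_{j-1}\in(0,1)$. Let $\tilde f$ be defined like
$f_{j-1}$, but with the radius $d_j$ in place of $d_{j-1}$. Then
\[
 f_j(X)\le\min_{\norm Y_\op\le1}
 \tilde f\bigl(X+(1-\theta)\tau_jG_j^\top Y\bigr).
\]
The matrix $H\coloneqq\theta E^0/((1-\theta)\tau_j)$ satisfies
$\norm H_\op\le\beta_j/\tau_j\le\sqrt{b_j-k}$. Lemma~\ref{lem:batch} gives
\begin{equation}\label{eq:ex1}
 \E_{G_j}f_j(X)\le
 \E_\Gamma\tilde f\bigl(X+(1-\theta)\tau_j\Gamma+\theta E^0\bigr).
\end{equation}

Let $(Y_i^1,E^1)$ attain the minimum in $f_{j-1}(X+\tau_j\Gamma)$. The choice
$Y_i=\theta Y_i^0+(1-\theta)Y_i^1$, $E=(1-\theta)E^1$ is admissible for
$\tilde f$. With this choice, the argument of $f$ on the right of
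\eqref{eq:ex1} equals
\[
 \theta\Bigl(X+\sum_{i<j}G_i^\top Y_i^0+E^0\Bigr)
 +(1-\theta)\Bigl(X+\tau_j\Gamma+\sum_{i<j}G_i^\top Y_i^1+E^1\Bigr).
\]
By convexity, the right-hand side of \eqref{eq:ex1} is at most
$\theta f_{j-1}(X)+(1-\theta)\E_\Gamma f_{j-1}(X+\tau_j\Gamma)$. Jensen's
inequality gives $f_{j-1}(X)\le\E_\Gamma f_{j-1}(X+\tau_j\Gamma)$, and
\eqref{eq:exchange} follows.

\emph{Step 3: Iteration.} Put $\sigma_j^2\coloneqq\sum_{i>j}\tau_i^2$ and take
$\Gamma$ independent of $\Ao$. By \eqref{eq:exchange}, the sequence
$\E f_j(\sigma_j\Gamma)$ is nonincreasing. Its first term is the right-hand
side of \eqref{eq:comparison}. Its last term $\E f_J(0)$ bounds the left-hand
side, because stacking the $Y_i$ gives a matrix of operator norm at most
$(\sum_i\tau_i^2)^{1/2}=1$.
\end{proof}

For cones, the small error $E$ can be removed. Put
\[
 \kappa_k\coloneqq\bigl(11+2\lceil\log_2\log_2(12k)\rceil\bigr)\sqrt k .
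\]

\begin{lemma}[Exact solvability]\label{lem:escape}
Let $\Co\subseteq\R^{n\times k}$ be a convex cone, possibly random but
independent of $(\Gamma,\Ao)$. Let $r\ge0$ satisfy
$\Prob(\dist_\op(\Gamma,\Co)>r)\le q$ and $\sqrt m\ge r+\kappa_k$. Then
\[
 \Prob\bigl(\Co+\Ao^\top\R^{m\times k}\ne\R^{n\times k}\bigr)\le5\sqrt{mnkq}.
\]
\end{lemma}

\begin{proof}
By conditioning and Jensen's inequality, we may assume that $\Co$ is
deterministic. Put $r'\coloneqq r+\sqrt k$, $\rho\coloneqq r/r'$ and
$\sigma\coloneqq(1-\rho^2)^{1/2}\ge\sqrt k/r'$. Let $\Gamma_0$ be a further
independent Gaussian matrix. Conditionally on $\Gamma_0$, apply
Theorem~\ref{thm:comparison} to $f(X)=\dist_\op(\sigma\Gamma_0+\rho X,\Co)$,
with radius $r'$ and $\ell=\lceil\log_2\log_2(12k)\rceil$. Then
$\eta\le1/(6r')$. After averaging over $\Gamma_0$, the right-hand side of
\eqref{eq:comparison} equals $\E(\dist_\op(\Gamma,\Co)-r)_+$. This is at most
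$\sqrt{nkq}$ by the Cauchy--Schwarz inequality.

Fix $\Ao$ with $\Co+\Ao^\top\R^{m\times k}\ne\R^{n\times k}$. Then there is
$H\in\Co^\circ$ with $\Ao H=0$ and $\norm H_*=1$, so that
$\norm H\ge k^{-1/2}$. All admissible $Y,E$ satisfy
$f(\Ao^\top Y+E)\ge\sigma\inner{\Gamma_0}{H}_+-\eta$. The average of this lower
bound over $\Gamma_0$ is at least
\[
 \frac1{r'}\Bigl(\frac1{\sqrt{2\pi}}-\frac16\Bigr)\ge\frac1{5\sqrt m}.
\]
Since $f\ge0$, comparing the two sides of \eqref{eq:comparison} proves the
claim.
\end{proof}

\subsection{Rates above the threshold}

It remains to pass from the distances in \eqref{eq:threshold} to the operator
norm. By the minimax theorem, every convex set $\Co$ satisfies
\[
 \dist_\op^2(X,\Co)=\sup\{\dist_B^2(X,\Co)\mid B\succeq0,\ \tr B=1\}.
\]
For $N\ge1$, choose a $1/(kN)$-net of these matrices $B$ in operator norm.
Replace each net point $B'$ by $(B'+I/(kN))/(1+1/N)$. This gives a set
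$\mathcal B_{k,N}$ of at most $(3kN)^{k^2}$ positive definite matrices of trace
one. Every $B$ is dominated by $1+1/N$ times one of them. Hence
\begin{equation}\label{eq:net}
 \dist_\op^2(X,\Co)\le(1+1/N)\max_{B\in\mathcal B_{k,N}}\dist_B^2(X,\Co).
\end{equation}

\begin{lemma}\label{lem:op}
Let $j\le k\le n$ and let $\Co\subseteq\R^{n\times j}$ be a convex cone.
Suppose that $\E\dist_B^2(\Gamma,\Co)\le t\tr B$ for all $B\succ0$, where
$\Gamma\in\R^{n\times j}$ is standard Gaussian. Then, with $L$ from
\eqref{eq:L},
\[
 \Prob\bigl(\dist_\op(\Gamma,\Co)>\sqrt t+CL\bigr)\le p^2/(25n^3).
\]
\end{lemma}

\begin{proof}
Since $0\in\Co$, we may assume $t\le n$. For $B\in\mathcal B_{j,n}$, the
function $\dist_B(\cdot,\Co)$ is $1$-Lipschitz with Gaussian mean at most
$\sqrt t$. Apply concentration, a union bound, and \eqref{eq:net} with $N=n$.
\end{proof}

\begin{theorem}[Linear rates]\label{thm:rates}
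There is an absolute constant $C$ with the following property. Let
$\K\subseteq\R^{n\times k}$ be a closed convex cone, let
$\Ao\in\R^{m\times n}$ be standard Gaussian, let $p\in(0,1)$, and suppose that
\[
 m\ge\ms+C\bigl(L\sqrt{\ms}+L^2\bigr).
\]
Then Condition~\ref{cond:main} holds with probability at least $1-p$. For the
cone \eqref{eq:cone} and under Assumption~\ref{ass:main}, the estimate
\eqref{eq:stab} and the rates \eqref{eq:rates} hold on this event.
\end{theorem}

\begin{proof}
If $m\ge n$, then $\Ao$ is almost surely injective. We may thus assume
$k\le m<n$. Choose $\Sigma\succ0$ for which the supremum in
\eqref{eq:threshold} is at most $\ms+1$. The cone
$\Co\coloneqq\K^\circ\Sigma^{-1/2}$ satisfies the hypothesis of
Lemma~\ref{lem:op} with $t=\ms+1$. Since $\kappa_k\le CL$,
Lemma~\ref{lem:escape} gives $\Co+\Ao^\top\R^{m\times k}=\R^{n\times k}$ with
probability at least $1-p$. Right multiplication by $\Sigma^{1/2}$ yields
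\eqref{eq:polar}. The last statement follows from Lemma~\ref{lem:det}.
\end{proof}

\section{Necessary conditions}

We now show that the threshold $\ms$ cannot be lowered. We first derive a dual
formula for it. This formula lets us apply Lemma~\ref{lem:escape} to a part of
$\K$, with the kernel of $\Ao$ in place of its row space.

\subsection{Auxiliary results}\label{sec:aux2}

\begin{definition}[Attainable level]
A number $t\ge0$ is \emph{attainable} if, for some $1\le j\le k$, there are a
fixed matrix $T\in\R^{j\times k}$ of rank $j$ and a random pair $(\Gamma,H)$ of
$n\times j$ matrices, with $\Gamma$ standard Gaussian, such that
\begin{equation}\label{eq:attain}
 HT\in\K\ \text{ almost surely},\qquad
 \E\,\Gamma^\top H=tI,\qquad \E\,H^\top H\preceq tI .
\end{equation}
We write $\K_T\coloneqq\{H\in\R^{n\times j}\mid HT\in\K\}$.
\end{definition}

The matrix $T$ selects the combinations of channels that are hardest to
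recover. The case $j<k$ cannot be excluded.

\begin{lemma}[Dual formula]\label{lem:dual}
For every closed convex cone $\K\subseteq\R^{n\times k}$, the threshold $\ms$
is the largest attainable number.
\end{lemma}

\begin{proof}
\emph{Step 1: An attainable $t$ is at most $\ms$.} Fix $\Sigma\succ0$. Put
$S\coloneqq(T\Sigma T^\top)^{1/2}$ and $B\coloneqq T^\top S^{-1}T$, so that
$\tr(B\Sigma)=\tr S$. Let $X$ have independent $\mathcal N(0,\Sigma)$ rows,
coupled to $(\Gamma,H)$ so that $XT^\top=\Gamma S$. For every $Z\in\K^\circ$,
\[
 \inner{\Gamma S}{H}=\inner{X}{HT}\le\inner{X-Z}{HT}\le\norm{X-Z}_B\norm H_S .
\]
Minimizing over $Z$ and taking expectations gives
\[
 t\tr S\le\bigl(\E\dist_B^2(X,\K^\circ)\bigr)^{1/2}(t\tr S)^{1/2}.
\]
Thus $\E\dist_B^2(X,\K^\circ)\ge t\tr(B\Sigma)$. Replacing $B$ by
$B+\varepsilon I$ and letting $\varepsilon\to0$ shows that $t\le\ms$.

\emph{Step 2: A fixed point.} Let $\Sigma,B\succ0$ have trace one, and put
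$X\coloneqq\Gamma\Sigma^{1/2}$ with $\Gamma\in\R^{n\times k}$ standard
Gaussian. Let $X-h$ be the projection of $X$ onto $\K^\circ$ in the norm
$\norm\cdot_B$. The optimality conditions are $hB\in\K$ and
$\inner{X-h}{hB}=0$. Define
\[
 \Phi\coloneqq\E\,h^\top h,\qquad \Psi\coloneqq\Sigma^{-1}\,\E\,X^\top hB .
\]
Both depend continuously on $(\Sigma,B)$, and
\begin{equation}\label{eq:trace}
 \tr(\Sigma\Psi)=\E\inner X{hB}=\E\norm h_B^2=\tr(B\Phi)\le n .
\end{equation}

The matrix $hB$ is the gradient of the convex function
$F\coloneqq\frac12\dist_B^2(\cdot,\K^\circ)$, whose Hessian lies between $0$
and $I\otimes B$. Gaussian integration by parts gives
$\Psi_{ab}=\sum_i\E\,\partial_{ia}\partial_{ib}F(X)$. So $\Psi$ is symmetric
and $0\preceq\Psi\preceq nB$.

For $\varepsilon\in(0,1)$ consider the map
\[
 (\Sigma,B)\mapsto\Bigl(\frac{\Phi+\varepsilon I}{\tr\Phi+k\varepsilon},\
 \frac{\Psi+\varepsilon I}{\tr\Psi+k\varepsilon}\Bigr).
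\]
Put $b\coloneqq\varepsilon/(n+k\varepsilon)$ and
$a\coloneqq\varepsilon/(n/b+k\varepsilon)$. By the preceding bounds, the map
preserves the compact convex set of trace one pairs with $\Sigma\succeq aI$ and
$B\succeq bI$. Brouwer's theorem gives a pair with
$\Phi+\varepsilon I=\lambda\Sigma$ and $\Psi+\varepsilon I=\lambda'B$, where
$\lambda'\le n+k$. The identity \eqref{eq:trace} forces $\lambda=\lambda'$.

For every $B'\succ0$ we have
$\E\dist_{B'}^2(X,\K^\circ)\le\tr(B'\Phi)\le\lambda\tr(B'\Sigma)$. Therefore
$\lambda\ge\ms$.

\emph{Step 3: The limit $\varepsilon\to0$.} At the fixed point, put
\[
 q\coloneqq\tr(B\Sigma B),\quad \Theta\coloneqq B\Sigma B/q,\quad
 Z\coloneqq XB/\sqrt q,\quad V\coloneqq hB/\sqrt q .
\]
Then $Z$ has independent $\mathcal N(0,\Theta)$ rows, $V\in\K$, and
\[
 \E\,Z^\top V=\lambda\Theta-\varepsilon B\Sigma/q,\qquad
 \E\,V^\top V\preceq\lambda\Theta .
\]
Since $(\varepsilon/\lambda)I\preceq\Sigma\preceq I$, we have
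$\norm{B\Sigma}^2\le q$ and $q\ge\varepsilon/(\lambda k)$. Hence
$\varepsilon\norm{B\Sigma}/q\le\sqrt{\varepsilon\lambda k}\to0$.

The pairs $(Z,V)$ have bounded second moments. Along a subsequence they
converge in law, while $\Theta$ converges and $\lambda\to t\ge\ms$. The
products $Z^\top V$ are bounded in $L^{3/2}$, because $Z$ is Gaussian. By
uniform integrability and Fatou's lemma, the limits satisfy
\[
 V\in\K,\qquad \tr\Theta=1,\qquad \E\,Z^\top V=t\Theta,\qquad
 \E\,V^\top V\preceq t\Theta .
\]
Write $\Theta=T^\top T$ with $T$ of full row rank. The rows of $Z$ and $V$ lie
in the range of $\Theta$, so $Z=\Gamma T$ and $V=HT$. This pair $(\Gamma,H)$
satisfies \eqref{eq:attain}. By Step 1, $t=\ms$.
\end{proof}

\begin{remark}[Computing the threshold]
Suppose that $\Sigma,B\succ0$ satisfy
$\E\,h^\top h=\E\,X^\top h=\lambda\Sigma$, with $X,h$ as in Step 2. The same
proof with $\varepsilon=0$ shows that $\ms=\lambda$.
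\end{remark}

\begin{lemma}[Hitting a cone]\label{lem:hit}
Let $\Gamma\in\R^{N\times j}$ be standard Gaussian, and let
$\mathbb V\subseteq\R^N$ be a uniformly random subspace of codimension $m<N$.
Let $\Co\subseteq\R^{N\times j}$ be a convex cone independent of
$(\Gamma,\mathbb V)$. Suppose that, for some $r\ge0$,
\[
 \Prob(\dist_\op(\Gamma,\Co)>r)\le p^2/(25N^3),\qquad
 \sqrt{N-m-1}\ge r+\kappa_j .
\]
With probability at least $1-p$, some nonzero element of $\Co$ has all its
columns in $\mathbb V$.
\end{lemma}

\begin{proof}
Realize $\mathbb V$ as the span of the rows of a Gaussian
$(N-m-1)\times N$ matrix $G$ and of one more Gaussian vector $g$. By
Lemma~\ref{lem:escape}, with probability at least $1-p$ we can write
$ge_1^\top=H+G^\top Y$ with $H\in\Co$. The columns of $H$ lie in $\mathbb V$.
Almost surely $g$ is not in the row space of $G$, so $H\ne0$.
\end{proof}

When $\ms$ is much smaller than $n$, we first reduce the number of detectors
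by a random projection.

\begin{lemma}[Dimension reduction]\label{lem:project}
There is an absolute constant $C_0$ with the following property. Let $t$ and
$T$ satisfy \eqref{eq:attain}, and let $N$ be an integer with
$C_0L^2\le t\le N\le2n^2$. Let $P\in\R^{N\times n}$ and
$\Gamma'\in\R^{N\times j}$ be independent and standard Gaussian. Except with
probability at most $p^2/(25N^3)$,
\[
 \dist_\op(\Gamma',P\K_T)\le\bigl(N-t+t^2/N+CL\sqrt t\bigr)^{1/2}+CL .
\]
\end{lemma}

\begin{proof}
Let $U\coloneqq\Gamma'(\Gamma'^\top\Gamma')^{-1/2}$. Given $\Gamma'$, the
matrix $\Gamma\coloneqq P^\top U$ is standard Gaussian and independent of
$P_\perp\coloneqq(I-UU^\top)P$.

Put $u\coloneqq C_1L$. Below we exclude at most $(2n)^{Ck^2}$ events, each of
probability at most $2e^{-u^2/2}$. We choose $C_1$ so that $u\ge5$ and their
total probability is at most $p^2/(25N^3)$. We then choose $C_0$ so that
$u\le\sqrt t/2$. Note that $k\le t\le n$, by Lemma~\ref{lem:dual}. To begin
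with, we may assume
\begin{equation}\label{eq:sing}
 \norm\Gamma_\op\le3\sqrt n,\qquad
 \norm{\Gamma'-\sqrt NU}_\op\le\sqrt k+u .
\end{equation}

Fix $B\in\mathcal B_{j,N}$. Consider the compact convex set
\[
 \mathcal S\coloneqq\{\Gamma^\top HB^{1/2}\mid H\in\K_T,\ \norm H_B\le1\}
 \subseteq\R^{j\times j}
\]
and its support function $s(M)\ge0$. For $\norm M=1$, the number $s(M)$ is a
$1$-Lipschitz function of $\Gamma$. The pair in \eqref{eq:attain} gives
\[
 t\inner M{B^{1/2}}=\E\inner M{\Gamma^\top HB^{1/2}}
 \le\E\,s(M)\norm H_B\le\sqrt t\,\bigl(\E\,s(M)^2\bigr)^{1/2}.
\]
Hence $\E\,s(M)\ge\sqrt t\inner M{B^{1/2}}-1$. Apply concentration on a
$1/n$-net of the unit sphere of $\R^{j\times j}$. Since $s$ is
$\norm\Gamma_\op$-Lipschitz in $M$, we obtain
$s(M)\ge\sqrt t\inner M{B^{1/2}}-2u$ for all $M$ with $\norm M=1$. By
separation, $\sqrt tB^{1/2}$ is within distance $2u$ of $\mathcal S$. So there
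is $H\in\K_T$, depending only on $\Gamma$ and $B$, with
\[
 \norm H_B\le1,\qquad\norm{\Gamma^\top H-\sqrt t\,I}_B\le2u .
\]

By independence and concentration, we may also assume
$\norm{P_\perp H}_B\le\sqrt N+u$. Put $a\coloneqq\sqrt t/N$. The decomposition
$U-aPH=U(I-a\Gamma^\top H)-aP_\perp H$ is orthogonal, so
\[
 \dist_B^2(U,P\K_T)
 \le\Bigl(1-\frac{t-2u\sqrt t}N\Bigr)^2+\frac{t(\sqrt N+u)^2}{N^2}
 \le1-\frac{t-7u\sqrt t-t^2/N}{N}.
\]
This holds for all $B\in\mathcal B_{j,N}$, and the left-hand side is also at
most $1$. Now \eqref{eq:net} gives
$\dist_\op^2(\sqrt NU,P\K_T)\le N-t+7u\sqrt t+t^2/N+1$. The claim follows from
\eqref{eq:sing}.
\end{proof}

\subsection{Main result}

\begin{theorem}[Converse result]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let
$\K\subseteq\R^{n\times k}$ be a closed convex cone, let
$\Ao\in\R^{m\times n}$ be standard Gaussian, let $p\in(0,1)$, and suppose that
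\begin{equation}\label{eq:below}
 1\le m\le\ms-C\min\bigl\{L\sqrt n,\,(L\ms)^{2/3}\bigr\}.
\end{equation}
Then Condition~\ref{cond:main} fails with probability at least $1-p$. For the
cone \eqref{eq:cone} and under Assumption~\ref{ass:main}, the estimate
\eqref{eq:stab} fails on this event.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dual}, \eqref{eq:attain} holds with $t=\ms$ and some $T$.
Since $T$ has full row rank, it suffices to find a nonzero $H\in\K_T$ with
$\Ao H=0$. In both cases below, \eqref{eq:below} forces $L^2/t$ to be as small
as we wish once its constant is large. We write $C'$ for absolute constants
that do not depend on this choice.

Suppose first that the minimum in \eqref{eq:below} is $L\sqrt n$. From
\eqref{eq:attain} we get
\[
 \E(\Gamma-H)^\top(\Gamma-H)\preceq(n-2t+t)I=(n-t)I .
\]
Lemma~\ref{lem:op}, applied to $\K_T$, gives the first hypothesis of
Lemma~\ref{lem:hit} with $N=n$ and $r=\sqrt{n-t}+C'L$. The second holds because
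$(r+\kappa_j)^2\le n-t+C'L\sqrt n\le n-m-1$. We conclude by taking
$\mathbb V=\ker\Ao$.

In the other case, put $N\coloneqq\lceil(t^2/L)^{2/3}\rceil$, so that
$t\le N\le2n^2$. Let $P$ be as in Lemma~\ref{lem:project}. Let
$O\in\R^{m\times N}$ be an independent, uniformly random matrix with
orthonormal rows. Then $OP$ has the law of $\Ao$. The bound $r$ from
Lemma~\ref{lem:project} satisfies
\[
 (r+\kappa_j)^2\le N-t+t^2/N+C'L\sqrt N\le N-t+C'(Lt)^{2/3}\le N-m-1 .
\]
Apply Lemma~\ref{lem:hit} with $\Co=P\K_T$ and $\mathbb V=\ker O$. With
probability at least $1-p$, it gives $H\in\K_T$ with $PH\ne0$ and $OPH=0$.

The last statement follows from Lemma~\ref{lem:det}.
\end{proof}

\subsection{Examples}

The factor $k^2$ in \eqref{eq:L} comes from the nets of $k\times k$ matrices.
The comparison inequality only requires $k$ to be small compared with $m$. Our
first example uses this to treat many more channels.

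\begin{proposition}[Joint sparsity]\label{prop:joint}
Let $\X=\R^{n\times k}$ and $\Wo x=xF$ with an invertible
$F\in\R^{k\times k}$. Let $\Q(x)$ be the sum of the Euclidean norms of the rows
of $x$. Suppose that $\xs$ has $s$ nonzero rows, $1\le s<n$, whose unit
directions $w_i\in\R^k$ satisfy $\sum_iw_iw_i^\top=(s/k)I$. Put
\[
 t\coloneqq\frac1k\min_{\tau\ge0}
 \bigl(s(k+\tau^2)+(n-s)\,\E(\chi_k-\tau)_+^2\bigr).
\]
Let $n\to\infty$ with $\kappa_k^2=o(n)$ and $\log n=o(sk)$, and fix
$\varepsilon>0$. The probability of Condition~\ref{cond:main} tends to $1$ if
$m\ge t+\varepsilon n$, and to $0$ if $m\le t-\varepsilon n$.
\end{proposition}

\begin{proof}
Condition~\ref{cond:main} does not depend on $F$, so let $F=I$. Then $\K$ is
the set where the directional derivative $\Q'(\xs;\cdot)$ is nonpositive. The
optimal $\tau$ satisfies $s\tau=(n-s)\E(\chi_k-\tau)_+$. Let $z\in\K^\circ$ be
the Euclidean projection of $\Gamma$ onto $\tau\partial\Q(\xs)$, and put
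$h\coloneqq\Gamma-z$. The rows of $h$ are $\Gamma_i-\tau w_i$ on the support of
$\xs$ and $(1-\tau/\norm{\Gamma_i})_+\Gamma_i$ elsewhere. Consequently
\[
 \E\,h^\top h=tI,\qquad\E\,z^\top h=0,\qquad\E\,z^\top z=(n-t)I .
\]

For a unit vector $v$, the norms $\norm{hv}$ and $\norm{zv}$ are $1$-Lipschitz
in $\Gamma$. Apply concentration on a $1/4$-net of the unit sphere to the
quadratic forms of $h^\top h-tI$ and $z^\top z-(n-t)I$. Except with probability
$n^{-4}$, this gives
\[
 \norm h_\op\le\sqrt t+C\sqrt{k+\log n},\qquad
 \norm z_\op\le\sqrt{n-t}+C\sqrt{k+\log n}.
\]
The first bound and Lemma~\ref{lem:escape}, with $\Co=\K^\circ$, prove the
first claim.

The variable $\zeta\coloneqq\Q'(\xs;h)$ is centered and $\sqrt n$-Lipschitz in
$\Gamma$. Let $D$ have rows $w_i$ on the support and zero rows elsewhere. Then
$h-\zeta D/s\in\K$. Except with probability $2n^{-4}$,
\[
 \dist_\op(\Gamma,\K)\le\norm z_\op+|\zeta|/\sqrt{sk}\le\sqrt{n-t}+o(\sqrt n).
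\]
Lemma~\ref{lem:hit} proves the second claim.
\end{proof}

The number $kt$ is the familiar threshold for block sparse recovery from fully
independent measurements \cite{StoB}. For these signals, sharing the matrix
thus costs nothing to leading order.

The second example shows that, for general cones, the formula
\eqref{eq:threshold} does not extend to $k\asymp\sqrt n$.

\begin{proposition}[Range of validity]\label{prop:range}
There is $\varepsilon>0$ with the following property. Let $n=k^2+k+1$ and
$t=\varepsilon k^2$. For large $k$ there is a closed convex cone
$\K\subseteq\R^{n\times(k+1)}$ with $\ms\le t+k+1$ for which
Condition~\ref{cond:main} fails at $m=\lfloor1.1\,t\rfloor$, with probability
tending to one.
\end{proposition}

\begin{proof}
Split the rows of a matrix into three groups of sizes $1$, $k$ and $k^2$. Let
$a$ be its top left entry. Let $V\in\R^{k\times k}$ be the second group without
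its first column. Let $Z$ be the third group, and let $z$ be the first column
of $Z$. Write $\mat(z)$ for $z$ arranged as a $k\times k$ matrix. Define
$\K\coloneqq\Co^\circ$, where $\Co$ is the closed convex cone given by
\[
 \norm Z_\op\le(1+\varepsilon)\,ka/\sqrt t,\qquad V=\sqrt{t/k}\,\mat(z).
\]

In a standard Gaussian matrix, replace $a$ by $\sqrt t$ and $V$ by
$\sqrt{t/k}\mat(z)$. The result lies in $\Co$, except on an event of
exponentially small probability, on which we use the zero matrix instead. The
residual $h$ satisfies $\E\,h^\top h\preceq(t+k+o(1))I$. The choice $\Sigma=I$
in \eqref{eq:threshold} gives the bound on $\ms$.

Suppose that Condition~\ref{cond:main} holds, and append one Gaussian row to
$\Ao$ to obtain $G$. By \eqref{eq:polar} and the argument of
Lemma~\ref{lem:hit}, there is a nonzero $G^\top Y\in\Co$. Let $G_1,G_2,G_3$ be
the three row groups of $G^\top$. With probability tending to one,
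$\norm{G_1}_\op$ and $\norm{G_2}_\op$ are $(1+o(1))\sqrt m$, all singular
values of $G_3$ are $(1+\mathcal O(\sqrt\varepsilon))k$, and
\[
 \sup_{\norm y=1}\norm{\mat(G_3y)}_*
 \le\Bigl(\frac8{3\pi}+\mathcal O(\sqrt\varepsilon)\Bigr)k^{3/2}.
\]
For the last bound, the mean for fixed $y$ is $(8/(3\pi)+o(1))k^{3/2}$ by the
quarter circle law. Taking the supremum adds at most $\sqrt{k(m+1)}$ by the
Chevet--Gordon inequality \cite{Gor}, and concentration does the rest.

On this event $Z=G_3Y\ne0$, so $a>0$ and we may normalize $a=\sqrt t$. The
constraint on $Z$ gives $\norm Y_\op\le1+\mathcal O(\sqrt\varepsilon)$. The
first column $y$ of $Y$ satisfies $G_1y=\sqrt t$, so
$\norm y\ge(1-o(1))\sqrt{t/m}$. Applying $\norm M_\op\ge\norm M^2/\norm M_*$ to
$M=\mat(G_3y)$, we obtain
\[
 \bigl(1+\mathcal O(\sqrt\varepsilon)\bigr)\sqrt m\ge\norm V_\op
 =\sqrt{t/k}\,\norm M_\op
 \ge\Bigl(\frac{3\pi}8-\mathcal O(\sqrt\varepsilon)\Bigr)\frac t{\sqrt m}.
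\]
Since $3\pi/8>1.17$, this contradicts $m\le1.1\,t$ when $\varepsilon$ is small.
\end{proof}

\section{Conclusion}

We have determined how many Gaussian measurement patterns are needed for the
stability estimate \eqref{eq:stab} when all channels of the indirect data share
the same patterns. For $k^2\log n=o(\ms)$, the answer is the number $\ms$ from
\eqref{eq:threshold}, up to a factor $1+o(1)$ (Theorems~\ref{thm:rates} and
\ref{thm:converse}). No incoherence, separability or conditioning assumption is
made. For co-regularization as in Remark~\ref{rem:EH}, this is the point at
which the source condition and restricted injectivity begin to hold together.

The results concern one signal at a time, and they do not bound the constant in
\eqref{eq:stab}. It remains open whether the same threshold holds for binary
patterns. It also remains open which formula replaces \eqref{eq:threshold} for
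general cones when $k^2$ is of order $\ms$ or larger. In that range,
Lemmas~\ref{lem:escape} and \ref{lem:hit} still bound the transition from both
sides.

\begin{thebibliography}{99}

\bibitem{ABGVH}
D.~Akhtiamov, D.~Bosch, R.~Ghane, K.~N. Varma, and B.~Hassibi.
A novel Gaussian min-max theorem and its applications.
arXiv:2402.07356, 2024.

\bibitem{AFST}
G.~S. Alberti, A.~Felisi, M.~Santacesaria, and S.~I. Trapasso.
Compressed sensing for inverse problems and the sample complexity of the sparse
Radon transform. arXiv:2302.03577, 2023.

\bibitem{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: Phase transitions in convex programs with random data.
{\em Information and Inference}, 3(3):224--294, 2014.

\bibitem{CRT}
E.~J. Cand\`es, J.~Romberg, and T.~Tao.
Robust uncertainty principles: Exact signal reconstruction from highly
incomplete frequency information.
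{\em IEEE Transactions on Information Theory}, 52(2):489--509, 2006.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
{\em Foundations of Computational Mathematics}, 12(6):805--849, 2012.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, volume~1, pages 317--366.
North-Holland, 2001.

\bibitem{DD}
A.~Dey and D.~L. Donoho.
Optimal vector compressed sensing using James Stein shrinkage.
Preprint, 2025.

\bibitem{Don}
D.~L. Donoho. Compressed sensing.
{\em IEEE Transactions on Information Theory}, 52(4):1289--1306, 2006.

\bibitem{DT}
D.~L. Donoho and J.~Tanner.
Counting faces of randomly projected polytopes when the projection radically
lowers dimension.
{\em Journal of the American Mathematical Society}, 22(1):1--53, 2009.

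\bibitem{EH}
A.~Ebner and M.~Haltmeier.
Convergence rates for the joint solution of inverse problems with compressed
sensing data. arXiv:2201.00338, 2022.

\bibitem{EYRW}
A.~Eftekhari, H.~L. Yap, C.~J. Rozell, and M.~B. Wakin.
The restricted isometry property for random block diagonal matrices.
{\em Applied and Computational Harmonic Analysis}, 38(1):1--31, 2015.

\bibitem{Gor}
Y.~Gordon. Some inequalities for Gaussian processes and applications.
{\em Israel Journal of Mathematics}, 50(4):265--289, 1985.

\bibitem{GSH}
M.~Grasmair, O.~Scherzer, and M.~Haltmeier.
Necessary and sufficient conditions for linear convergence of
$\ell^1$-regularization.
{\em Communications on Pure and Applied Mathematics}, 64(2):161--182, 2011.

\bibitem{Gross}
D.~Gross. Recovering low-rank matrices from few coefficients in any basis.
{\em IEEE Transactions on Information Theory}, 57(3):1548--1566, 2011.

\bibitem{LSGPKZ}
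B.~Loureiro, G.~Sicuro, C.~Gerbelot, A.~Pacco, F.~Krzakala, and
L.~Zdeborov\'a.
Learning Gaussian mixtures with generalized linear models: Precise asymptotics
in high-dimensions.
In {\em Advances in Neural Information Processing Systems}, volume~34, 2021.

\bibitem{MD}
H.~Monajemi and D.~L. Donoho.
Sparsity/undersampling tradeoffs in anisotropic undersampling, with
applications in MR imaging/spectroscopy. arXiv:1702.03062, 2017.

\bibitem{MZ}
A.~Montanari and K.~Zhou.
Which exceptional low-dimensional projections of a Gaussian point cloud can be
found in polynomial time? arXiv:2406.02970, 2024.

\bibitem{SKBBH}
M.~Sandbichler, F.~Krahmer, T.~Berer, P.~Burgholzer, and M.~Haltmeier.
A novel compressed sensing scheme for photoacoustic tomography.
{\em SIAM Journal on Applied Mathematics}, 75(6):2475--2494, 2015.

\bibitem{StoB}
M.~Stojnic.
Block-length dependent thresholds in block-sparse compressed sensing.
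arXiv:0907.3679, 2009.

\bibitem{Sto}
M.~Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing.
arXiv:0907.3666, 2009.

\bibitem{TOH}
C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: A precise analysis of the estimation error.
In {\em Conference on Learning Theory}, pages 1683--1709, 2015.

\end{thebibliography}
\end{document}
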